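# A Sharp Independence Threshold for Group Additive Structure Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Group additive models allow interactions within disjoint groups of predictors. Pan and Zhu identify the groups by fitting every partition, and ask for a better algorithm. We determine the order of independence among the predictors that such an algorithm needs. We consider $p$ uniform predictors, groups of size at most a constant $k\ge2$, bounded Lipschitz components, and an inverse polynomial risk gap against incorrect structures with such groups. Polynomially many observations always suffice. If any $2k$ predictors are independent, so do $O(p^k)$ model fits and polynomial time.

Suppose only that any $2k-1$ predictors are independent. For a suitable inverse polynomial gap, every search that sees only the risks of structures with groups of size at most $k$ then needs $p^{(1-1/k)p}2^{-O(p)}$ fits in the worst case, even with risks accurate to $2^{-p}$. This bound is unconditional and matches exhaustive search up to a factor $2^{O(p)}$. For unrestricted randomized algorithms on the same class, polynomial time is possible if and only if NP = RP.

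## 1 Introduction

Nonparametric regression with many predictors requires structural assumptions. Additivity is the most familiar one, but it excludes interactions. The group additive model
$$f(x)=\sum_{u\in G}f_u(x_u),$$
where $G$ is a partition of $\{1,\dots,p\}$, keeps interactions within groups. It is statistically tractable when the groups are small.

The partition is rarely known. Pan and Zhu [13] call the finest valid partition the *intrinsic group additive structure* $G^*$, and estimate it by minimizing a penalized kernel ridge criterion over all partitions. Their stepwise alternative is faster, but on one model with three interacting pairs it succeeds in at most one of 100 runs. They leave better algorithms and the high dimensional case open. Searches that compare the scores of candidate partitions are also used in Bayesian optimization [6, 8].

For independent predictors, Bogdanov and Wang [3] learn partitions in polynomial time from queries to $f$. Their hardness results concern the best approximate partition of an arbitrary function. For dependent predictors, the closest lower bounds we know concern subset selection. Cover and Van Campenhout [4] show that the errors of feature subsets can be ordered in any monotone way. Hardness of sparse linear regression with worst-case design matrices is proved in [5, 7]. These results leave open whether a search can be short when an exact partition exists, is well separated, and has nearly independent predictors.

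We show that, for groups of size at most $k$, the answer changes abruptly between $2k$-wise and $(2k-1)$-wise independence. In the first case, a standard ANOVA argument gives a polynomial search. In the second, a search based on risks must be essentially exhaustive, and the problem is NP-hard under randomized reductions. In our examples the design is within total variation distance $1/p$ of full independence. Moreover, no competing structure with groups of size at most $k$ explains more than a fraction $1/p$ of the variance of $f$.

The main tool is a $(2k-1)$-wise independent design whose risks reproduce, with superpolynomially small error, the energies of a prescribed electrical network. Selecting a group deletes edges of the network. We then choose a network whose symmetries conceal all partial progress toward $G^*$.

Several ingredients have precedents. Expressing connectivity by linear equations is familiar from span programs [9]. The symmetry argument adapts Kilian's randomization of branching programs [10], and the correction of approximate marginals follows [2]. Our running time reduction starts from branching programs, as in [1], and uses random reordering [11] and isolation [14, 15]. No result here assumes the exponential time hypothesis, a refutation of which is announced in [12].

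Section 2 gives the setting and the construction, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2 Method

### 2.1 Group Additive Structures

Fix $k\ge2$. We observe independent copies of $(X,Y)$, where $X\in[0,1]^p$, $Y=f(X)+\epsilon$, and $\epsilon\sim N(0,1)$ is independent of $X$. Write $G\le G'$ if $G$ refines $G'$. A function is *$G$-additive* if it is a sum of square integrable functions of $X_u$, $u\in G$. The excess risk of $G$ is
$$\Delta(G)=\inf\{\mathbb E(f(X)-g(X))^2:\ g\text{ is }G\text{-additive}\}.$$

Let $\mathcal G_k$ be the set of partitions with groups of size at most $k$. Then
$$|\mathcal G_k|=p^{(1-1/k)p}\,2^{\pm O(p)}.\tag{1}$$
For the upper bound, choose the least element of each group and attach every other variable to one of these. The lower bound follows from Stirling's formula, since $kd$ variables have $(kd)!/(k!^d\,d!)$ partitions into $k$-sets.

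**Definition 1.** The class $\mathcal M_t(c)$ consists of the models with the following properties.

- (A1) Any $t$ predictors are independent and uniform. The vector $X$ has a density with a positive lower bound, which may depend on the model.
- (A2) $f=\sum_{u\in G^*}f_u$ with $G^*\in\mathcal G_k$, where each $f_u$ is 1-Lipschitz and $|f_u|\le1$.
- (A3) $\Delta(G)\ge p^{-c}$ for every $G\in\mathcal G_k$ with $G\not\ge G^*$.

Here $G^*$ is the intrinsic structure in the sense of [13]. Indeed, suppose $f$ is $G$-additive almost surely. By (A1) and continuity, its mixed difference in any two variables separated by $G$ or by $G^*$ vanishes everywhere. Thus $f$ is additive over the common refinement, and (A3) gives $G^*\le G$.

Our lower bounds hold on a smaller class.

**Definition 2.** The class $\mathcal H(c)$ consists of the models in $\mathcal M_{2k-1}(c)$ such that:

- the law of $X$ is within total variation distance $1/p$ of uniform;
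- each $f_u$ is a $C^\infty$ function of $\sum_{v\in u}x_v$;
- $\Delta(G)\ge(1-1/p)\operatorname{Var}f(X)$ for all $G\in\mathcal G_k\setminus\{G^*\}$.

### 2.2 Search Procedures

The estimator of [13] minimizes
$$\hat{\mathcal R}_G+\mu\sum_{u\in G}\alpha^{|u|},\qquad \hat{\mathcal R}_G=\min_g\Big\{\frac1n\sum_{i=1}^n(y_i-g(x_i))^2+\lambda\|g\|_G^2\Big\}.\tag{2}$$
Here $\|\cdot\|_G$ is the reproducing kernel Hilbert space (RKHS) norm of $\sum_{u\in G}K_u$. We take each $K_u$ to be Gaussian with bandwidth $h$. Up to a term common to all $G$, the score $\hat{\mathcal R}_G$ estimates $\Delta(G)$.

**Definition 3.** A *score-based search with accuracy $\tau$* adaptively names structures $G\in\mathcal G_k$. Each such *fit* returns a number within $\tau$ of $\Delta(G)$. The search may use randomness and unlimited computation. It *identifies* $G^*$ on a class if it outputs $G^*$ with probability at least $2/3$, for every model in the class and every valid way of answering.

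An *algorithm* instead reads as many observations as its running time permits and may use them in any way. Observations are rounded to $p$ binary places; any larger polynomial would also do. Identification again means success with probability at least $2/3$ for every model in the class.

### 2.3 Encoding a Network in a Design

Fix an integer $q\ge1$. Let
$$p=k(d+2R),\qquad \sqrt p\le R\le \frac p{4k},\qquad w=p^{-7q},\qquad \xi=p^{-qR}.\tag{3}$$
Divide the variables into a set $V$ of size $kd$ and *auxiliary groups* $A_1,B_1,\dots,A_R,B_R$, each of size $k$. The pair $(A_r,B_r)$ is *slot* $r$.

#### 2.3.1 Networks and Their Energy

A *network* is a connected multigraph with at most $p^q$ edges and two distinct nodes called the source and the sink. Some edges carry a label, which is a $k$-subset of $V$. A partition of $V$ *cuts* the network if deleting the edges labelled by its groups separates source from sink. The network *isolates* $G_0$ if $G_0$ consists of $k$-sets and is the only cutting partition with groups of size at most $k$.

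We first make the graph bipartite. Subdivide every edge once, leaving any label on one half. Join a new node $a_0$ to the source, join a new node $b_0$ to the sink by a path of length two, and join $a_0$ to $b_0$ by *edge 0*. These four edges are unlabelled.

The resulting graph has $J\le2p^q+4$ edges and sides $\mathsf A\ni a_0$ and $\mathsf B\ni b_0$. Edge $j$ has ends $a_j\in\mathsf A$ and $b_j\in\mathsf B$. Its weight is $w_j=w$, except that $w_0=w^2$.

For $G\in\mathcal G_k$, define the *energy*
$$\mathcal E(G)=\min_{\theta,\phi}\frac1R\sum_{r=1}^R\sum_jw_j\big(\mathbf 1\{j=0\}-m_{j,r}\big)^2,\qquad m_{j,r}=\theta_j+\phi_r(a_j)-\phi_r(b_j).\tag{4}$$
The minimum is over real coefficients subject to three constraints:

- $\theta_j=0$ unless edge $j$ is labelled by a group of $G$;
- $\phi_r=0$ on $\mathsf A$ unless $A_r\in G$;
- $\phi_r=0$ on $\mathsf B$ unless $B_r\in G$.

#### 2.3.2 The Design

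Identify $[0,1)$ with the circle and write $T_u=\sum_{v\in u}X_v\bmod1$. For each label $e$, choose an independent uniform shift $\sigma_e$ and fix it. Give the edges labelled $e$ consecutive disjoint arcs of length $w$, starting at $\sigma_e$. Their *trigger* is $T_e$. An unlabelled edge $j$ has the arc $[0,w_j)$, and its trigger is its own independent uniform variable.

An edge *fires* when its trigger lies in its arc. Its *phase* $s_j\in[0,1)$ is then the relative position of the trigger in the arc.

On each side of the graph, give the nodes $z$ consecutive intervals of length $R^{-1}\sum_{j\ni z}w_j$. They fill $[0,\beta)$, where $\beta=R^{-1}\sum_jw_j$. Let $\iota_z(s)$ be the point at relative position $s$ in the interval of $z$.

**Algorithm 1: Sampling from the law $Q$**

1. Draw $X_V$ uniformly and draw the triggers of the unlabelled edges. Let $N$ be the number of firing edges.
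2. If $N\le R$, assign the firing edges to slots by a uniformly random injection. Otherwise leave all slots empty.
3. If slot $r$ holds edge $j$, set $T_{A_r}=\iota_{a_j}(s_j)$ and $T_{B_r}=\iota_{b_j}(s_j)$. If it is empty, draw both sums independently and uniformly from $[\beta,1)$.
4. Draw each auxiliary group independently and uniformly, subject to its prescribed sum.

A proper subset of an auxiliary group is pure noise. Unless $N>R$, which is extremely rare, the dependence we create involves at least two disjoint $k$-sets. This is the origin of the threshold $2k$.

## 3 Theory

We begin with the upper bounds, whose proofs use standard arguments. Throughout, $k$ and $c$ are fixed and $p$ is sufficiently large.

**Theorem 1.** *(i) On $\mathcal M_t(c)$, for any $t$, a score-based search with accuracy $p^{-c}/3$ identifies $G^*$ in $|\mathcal G_k|$ fits. For suitable $h,\lambda,\mu,\alpha$ and a sample size polynomial in $p$, the structure $G^*$ is the unique minimizer of (2) with probability at least $0.99$.*

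*(ii) On $\mathcal M_{2k}(c)$, a score-based search with accuracy $p^{-c}/4^{k+1}$ identifies $G^*$ in $O(p^k)$ fits. A polynomial time algorithm also identifies $G^*$.*

The lower bounds rest on the following representation.

**Proposition 1.** *Assume (3), and let a network isolate $G_0$. With probability $1-o(1)$ over the shifts, there is a model in $\mathcal H(42q+1)$ with intrinsic structure $G^*=G_0\cup\{A_r,B_r:r\le R\}$ such that:*

*(i) $|\Delta(G)-w^4\mathcal E(G)|\le\xi$ for every $G\in\mathcal G_k$;*

*(ii) a rounded observation can be generated within total variation distance $\xi$, in polynomial time, from the network and the shifts alone.*

Our main result uses part (i) and needs no complexity assumption. Put $c_k=42k+127$.

**Theorem 2.** *Let $p$ be a multiple of $k$. Every score-based search with accuracy $2^{-p}$ that identifies $G^*$ on $\mathcal H(c_k)$ makes at least*
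$$|\mathcal G_k|\,2^{-O(p)}=|\mathcal G_k|^{1-o(1)}$$
*fits in the worst case.*

Part (ii) extends the obstruction to algorithms that inspect the data directly. Recall that a *branching program* is a directed acyclic graph with a start node, an accepting sink and a rejecting sink. Each non-sink node reads a Boolean variable and has one outgoing arc for each value. Every Boolean formula of polynomial size has a branching program of polynomial size.

**Theorem 3.** *(i) Let $c\ge c_k$. A randomized polynomial time algorithm identifies $G^*$ on $\mathcal H(c)$ if and only if NP = RP. The same holds for $\mathcal M_{2k-1}(c)$.*

*(ii) For all $\vartheta,\varepsilon\in(0,1]$ and $b\ge1$, there is a constant $c$ with the following property. If a randomized algorithm identifies $G^*$ on $\mathcal H(c)$ in time $|\mathcal G_k|^{\vartheta}$, then satisfiability of branching programs with $m$ variables and at most $m^b$ nodes can be decided with bounded error in time $O(2^{(\vartheta+\varepsilon)m})$.*

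By Definition 2, both lower bounds also apply to finding any structure in $\mathcal G_k$ that explains more than a fraction $1/p$ of the variance of $f$.

## 4 Discussion

The exhaustive search of [13] can be replaced by a polynomial one under $2k$-wise independence. With one order less, uniform marginals, smooth components and a nearly maximal relative risk gap do not suffice. The difficulty lies in finding the partition. The proof of Lemma 1 below shows that kernel ridge regression with $\sum_{|u|\le k}K_u$ still estimates $f$ to any inverse polynomial accuracy in polynomial time.

The results are worst-case and asymptotic. Our examples have inverse polynomial signal variance and an exponentially small lower bound on the density. Their risk gap holds only against structures in $\mathcal G_k$. Theorem 2 does not cover searches that exploit the particular errors of empirical scores, or that fit larger groups, as the backward algorithm of [13] does. Theorem 3 covers both.

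## References

[1] A. Abboud, T. D. Hansen, V. Vassilevska Williams and R. Williams. Simulating branching programs with edit distance and friends. *STOC*, 2016.

[2] N. Alon, O. Goldreich and Y. Mansour. Almost $k$-wise independence versus $k$-wise independence. *Information Processing Letters*, 88, 2003.

[3] A. Bogdanov and B. Wang. Learning and testing variable partitions. *ITCS*, 2020. arXiv:2003.12990.

[4] T. M. Cover and J. M. Van Campenhout. On the possible orderings in the measurement selection problem. *IEEE Transactions on Systems, Man, and Cybernetics*, 7, 1977.

[5] D. Foster, H. Karloff and J. Thaler. Variable selection is hard. *COLT*, 2015.

[6] J. Gardner, C. Guo, K. Weinberger, R. Garnett and R. Grosse. Discovering and exploiting additive structure for Bayesian optimization. *AISTATS*, 2017.

[7] A. Gupte and V. Vaikuntanathan. The fine-grained hardness of sparse linear regression. Preprint, 2021.

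[8] K. Kandasamy, J. Schneider and B. Póczos. High dimensional Bayesian optimisation and bandits via additive models. *ICML*, 2015.

[9] M. Karchmer and A. Wigderson. On span programs. *Structure in Complexity Theory*, 1993.

[10] J. Kilian. Founding cryptography on oblivious transfer. *STOC*, 1988.

[11] D. Lokshtanov, D. Marx and S. Saurabh. Slightly superexponential parameterized problems. *SIAM Journal on Computing*, 47, 2018. arXiv:1902.08723.

[12] OpenAI. The exponential time hypothesis is false. Preprint, October 2026, as cited in arXiv:2612.19657.

[13] C. Pan and M. Zhu. Group additive structure identification for kernel nonparametric regression. *NIPS*, 2017.

[14] P. Traxler. The time complexity of constraint satisfaction. *IWPEC*, 2008.

[15] L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47, 1986.

# Appendix

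## A. Proofs of the Theorems, Proposition and Lemmas

Three supporting lemmas are stated and proved at the end. We write $\mathrm U$ for the uniform law. The notation $O^*(x)$ means $O(p^Cx)$, with $C$ depending only on $k$ and $q$.

### Proof of Theorem 1

Put $\gamma=p^{-c}$.

(i) The structures in $\mathcal G_k$ with score below $\gamma/2$ are exactly those with $G\ge G^*$. The search returns the finest of them.

For (2), take $\alpha=16p/\gamma$ and $\mu=\gamma/(4p\alpha^k)$, and apply Lemma 1 with $\tau=\mu/4$. The penalty is at most $\gamma/4$ on $\mathcal G_k$, and the criterion at $G^*$ is below 3. There are three kinds of competitor.

- A structure outside $\mathcal G_k$ has penalty at least $\mu\alpha^{k+1}=4$.
- A structure in $\mathcal G_k$ with $G\not\ge G^*$ exceeds the criterion at $G^*$ by at least $\gamma-2\tau-\gamma/4\ge\mu/2$.
- A strict coarsening of $G^*$ in $\mathcal G_k$ has penalty larger by at least $\mu$, so it exceeds that criterion by at least $\mu-2\tau=\mu/2$.

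(ii) For $G\in\mathcal G_k$ and $G$-additive $g$, each term in the expansion of $(f-g)^2$ involves at most $2k$ variables. Hence $\Delta(G)$ is the same as under $\mathrm U$. Let $f^S$ be the orthogonal ANOVA components of $f$ under $\mathrm U$. Then $\Delta(G)$ is the sum of $\|f^S\|^2$ over the sets $S$ contained in no group of $G$.

Let $G_S$ consist of $S$ and singletons, with all groups singletons if $|S|\le1$. Möbius inversion gives
$$\|f^S\|^2=-\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\Delta(G_{S'}),\qquad 2\le|S|\le k.\tag{5}$$
Thus $O(p^k)$ fits estimate all these norms within $\gamma/2^{k+2}$. Keep the sets whose estimate exceeds $\gamma/2^{k+1}$.

Every kept set lies in a true group. By (A3), every split of a true group is crossed by a set with $\|f^S\|^2\ge\gamma/2^k$, and this set is kept. The connected components of the resulting hypergraph are therefore the groups of $G^*$.

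For the algorithm, note that the best $G$-additive approximation has components $\mathbb E_{\mathrm U}[f\mid x_u]-(1-1/|G|)\mathbb E_{\mathrm U}f$. These are $2p$-Lipschitz and bounded by $2p$. By Lemma 1, $\hat{\mathcal R}_G-\hat\sigma^2$ estimates $\Delta(G)$ to any required inverse polynomial accuracy. The unknown $\hat\sigma^2$ cancels in (5). Each score is computed in polynomial time, and rounding changes it by an exponentially small amount. ∎

### Proof of Proposition 1

Put $\eta=\xi^2$ and $\delta=\xi^3$, and fix shifts satisfying Lemma 2. By (3), $\xi$ is smaller than any fixed power of $1/p$.

*Step 1: the marginals of $Q$.* Let $|S|\le2k-1$. Coordinates of $S$ in auxiliary groups not contained in $S$ are uniform and independent of the rest of $X_S$. The marginal is therefore uniform unless $S$ contains an auxiliary group, say $A_r$. In that case it contains no other, and $|S\cap V|\le k-1$.

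Given $X_{S\cap V}$, every trigger is uniform. The conditional density of $T_{A_r}$ at $\iota_z(s)$ is thus
$$\frac{\sum_{j\ni z}w_j\,Q(N\le R\mid X_{S\cap V},\ j\text{ fires with phase }s)}{\sum_{j\ni z}w_j}\in[1-\delta,1].$$
On $[\beta,1)$ the density is constant, and it lies in $[1,1+\delta]$ because $\beta\le1/2$. Hence $X_S$ has a density $q_S$ with $|q_S-1|\le\delta$.

*Step 2: exact independence.* With $q_\emptyset=1$, define
$$H=\sum_{1\le|S|\le2k-1}H_S,\qquad H_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}q_{S'}.$$
Each $H_S$ integrates to zero in each of its variables. Consequently $\mathbb E_{\mathrm U}[H\mid X_S]=q_S-1$ for $|S|\le2k-1$. Also $|H|\le(2p)^{2k}\delta\le\eta/2$. Therefore
$$P=(1-\eta)Q+\big(\eta-(1-\eta)H\big)\mathrm U$$
is a probability law whose $(2k-1)$-dimensional marginals are exactly uniform, and
$$P\ge(1-\eta)Q+(\eta/2)\mathrm U.\tag{6}$$

Let $\rho=\sum_jw_j$. Consider the set where no labelled edge fires and all auxiliary sums lie in $[\beta,1)$. It has uniform measure at least $1-3\rho$, and $Q\ge(1-\rho)\mathrm U$ on it. Thus $P$ is within total variation distance $4\rho+\eta\le1/p$ of $\mathrm U$.

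*Step 3: the regression function.* Fix a $C^\infty$ function $\psi$, computable in polynomial time and compactly supported in $(0,1)$, with $\int\psi=0$ and $\int\psi^2=1$. Set
$$Z_j=\mathbf 1\{j\text{ fires}\}\psi(s_j),\qquad Z_{j,r}=\mathbf 1\{\text{slot }r\text{ holds }j\}\psi(s_j).$$
Two edges with the same label never fire together. Any other two edges have independent triggers. Hence
$$\mathbb E_Q[Z_j\mid j'\text{ fires with phase }s]=0\qquad(j\ne j').\tag{7}$$
Since $Q(N>R)\le\delta$, it follows that
$$\mathbb E_Q[Z_{j,r}Z_{j',r'}]=\frac{w_j}R\mathbf 1\{(j,r)=(j',r')\}+O(\delta).\tag{8}$$

For coefficients allowed in (4), define the $G$-additive function
$$g_{\theta,\phi}=\sum_j\theta_jZ_j+\sum_r\big(\Phi_r^{\mathsf A}(T_{A_r})-\Phi_r^{\mathsf B}(T_{B_r})\big).$$
Here $\Phi_r^{\mathsf A}(\iota_z(s))=\phi_r(z)\psi(s)$ for $z\in\mathsf A$, and $\Phi_r^{\mathsf A}=0$ on $[\beta,1)$. The function $\Phi_r^{\mathsf B}$ is defined likewise. On $\{N\le R\}$,
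$$g_{\theta,\phi}=\sum_{j,r}m_{j,r}Z_{j,r}.\tag{9}$$

Delete edge 0 and the edges labelled by groups of $G_0$. Let every $\phi_r$ be the indicator of the component of $a_0$, which does not contain $b_0$. On the deleted labelled edges put $\theta_j=\phi_r(b_j)-\phi_r(a_j)$. Then $m_{j,r}=\mathbf 1\{j=0\}$.

Call the resulting function $F$. It is $G^*$-additive and equals $Z_0$ on $\{N\le R\}$. Its components are smooth functions of the sums $T_u$, bounded by $O(1)$, with Lipschitz constants $O(R/w)$. Thus $f=w^2F$ satisfies (A2).

*Step 4: the risks.* Fix $G\in\mathcal G_k$. We claim that
$$\inf_{g\ G\text{-additive}}\mathbb E_P(F-g)^2=\mathcal E(G)+O^*(\xi^2).\tag{10}$$
By Lemma 3, (4) has a minimizer with coefficients of size $O^*(1)$. Let $e_{j,r}=\mathbf 1\{j=0\}-m_{j,r}$ be its residuals, and put $W=\sum_{j,r}e_{j,r}Z_{j,r}$. The normal equations are
$$\sum_re_{j,r}=0\quad\text{if }\theta_j\text{ is free},\qquad \sum_{j\ni z}w_je_{j,r}=0\quad\text{if }\phi_r(z)\text{ is free}.\tag{11}$$
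By (8) and (11), both $\mathbb E_QW^2$ and $\mathbb E_Q[WF]$ equal $\mathcal E(G)+O^*(\delta)$.

By (9), $F-g_{\theta,\phi}=W$ on $\{N\le R\}$, and this difference is $O^*(1)$ everywhere. This proves the upper bound in (10).

For the lower bound, we first show that
$$|\mathbb E_Q[W\mid X_u]|=O^*(\delta)\qquad(u\in G).\tag{12}$$
If $u$ is not an auxiliary group, it contains none, and its coordinates outside $V$ are independent noise. Then
$$\mathbb E_Q[W\mid X_u]=\frac1R\sum_j\Big(\sum_re_{j,r}\Big)\mathbb E_Q[Z_j\mathbf 1\{N\le R\}\mid X_{u\cap V}].$$
For edges labelled $u$, the coefficient vanishes by (11). For all other edges, $\mathbb E_Q[Z_j\mid X_{u\cap V}]=0$, and inserting the indicator costs $O(\delta)$ by Lemma 2. The same calculation without conditioning gives $\mathbb E_QW=O^*(\delta)$.

Now let $u=A_r$; the case $u=B_r$ is identical. Conditioning on $X_u$ amounts to conditioning on $T_u$. By (7) and Lemma 2,
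$$\mathbb E_Q[W\mid\text{slot }r\text{ holds }j\text{ with phase }s]=e_{j,r}\psi(s)+O^*(\delta).$$
Given $T_u=\iota_z(s)$, the slot holds $j\ni z$ with probability $w_j/\sum_{j'\ni z}w_{j'}+O(\delta)$. So (11) proves (12) on $\{T_u<\beta\}$. On the complement, which has probability at least $1/2$, the conditional mean is constant. This constant is $O^*(\delta)$ because $\mathbb E_QW=O^*(\delta)$. This proves (12).

It suffices to consider $g$ with $\mathbb E_P(F-g)^2\le\mathbb E_PF^2$. By (6), such a function has $\|g\|_{L^2(\mathrm U)}=O^*(\eta^{-1/2})$. Center all but one of its components under $\mathrm U$, so that they are orthogonal. Step 1 then gives $\mathbb E_Q|g_u|=O^*(\eta^{-1/2})$. By (12),
$$\mathbb E_Q[Wg]=O^*(\delta\eta^{-1/2})=O^*(\xi^2).$$
Consequently
$$\mathbb E_Q(F-g)^2\ge2\mathbb E_Q[W(F-g)]-\mathbb E_QW^2\ge\mathcal E(G)-O^*(\xi^2).$$
Together with (6), this proves (10).

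*Step 5: the model.* To obtain a density, draw a point from $P$ and add, modulo 1, an independent $\zeta$ uniform on $[0,\eta]^p$. Let $X$ be the result. This preserves the uniform marginals, the lower bound $(\eta/2)\mathrm U$ and the total variation bound.

It also preserves (10). The functions $F$ and $g_{\theta,\phi}$ change by $O^*(\eta)$ under the translation, and for each fixed $\zeta$ a translate of a $G$-additive function is $G$-additive. Multiplying (10) by $w^4$ proves (i).

We also have $\operatorname{Var}f\le w^6+\xi$. For $G\in\mathcal G_k\setminus\{G^*\}$, Lemma 3 gives
$$\Delta(G)\ge\Big(1-\frac1{2p}\Big)w^6-\xi\ge\max\Big\{p^{-42q-1},\ \Big(1-\frac1p\Big)\operatorname{Var}f\Big\}.$$
Hence the model belongs to $\mathcal H(42q+1)$.

*Step 6: sampling.* Run Algorithm 1, add $\zeta$, and output $Y=w^2Z_0+\epsilon$. This does not use $G_0$. Replacing $P$ by $Q$ costs at most $\eta$ in total variation. Outside an event of probability at most $\delta$, the mean of the Gaussian response is wrong by $O^*(\eta)$. The total error is $O^*(\xi^2)$.

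The threshold comparisons and the final rounding act on variables with bounded densities. Working with polynomially many bits, also for the shifts and the random injection, therefore adds error at most $\xi/2$. This proves (ii). ∎

### Proof of Theorem 2

Take $q=k+3$ and $R=\lceil p/\log_2p\rceil$, so that $\xi\le2^{-p}$. Write $V=\{1,\dots,M\}$, where $M=kd=p-O(p/\log p)$. For each partition $G_0$ of $V$ into $k$-sets, we build a network that counts incorrectly grouped variables.

*The network.* Take nodes $(v,y)$ for $0\le v\le M$ and $y\in\mathbb Z_{M+1}$. By unlabelled edges, join the source to $(0,0)$, and join the sink to every $(M,y)$ with $y\ne0$.

For each $v\in V$ and all $y,y'$, join $(v-1,y)$ to $(v,y')$ by a separate path. These paths form *layer* $v$. Each has one edge for every $k$-set $u\subseteq V$ containing $v$, in a fixed order. The edge for $u$ is unlabelled if
$$y'=y+\mathbf 1\{u\notin G_0\},$$
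and is labelled $u$ otherwise. There are at most $p^{k+3}$ edges, and the graph without its labels does not depend on $G_0$.

Given a structure, call layer $v$ *active* if the group of $v$ is a $k$-subset $u$ of $V$. After deletion, an active layer retains intact exactly the paths from $y$ to $y+c_v$, where $c_v=\mathbf 1\{u\notin G_0\}$. An inactive layer retains all its paths.

If some layer is inactive, the source is connected to the sink. If all layers are active, the intact paths form disjoint tracks, and the track from $(0,0)$ ends at $(M,\sum_vc_v)$. This node is joined to the sink unless every $c_v$ is zero. Hence the network isolates $G_0$.

*The energy conceals $G_0$.* Let $G_0'$ be another partition of $V$ into $k$-sets, with increments $c_v'$. Suppose that $G\in\mathcal G_k$ contains neither $G_0$ nor $G_0'$ as a subfamily. We construct permutations $\pi_0,\dots,\pi_M$ of $\mathbb Z_{M+1}$ such that
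$$\pi_0(0)=\pi_M(0)=0,\qquad \pi_v(y+c_v)=\pi_{v-1}(y)+c_v'\quad\text{for every active }v.$$
Across an active layer, either permutation determines the other.

If some layer is inactive, the two end conditions concern different runs of active layers and can be met separately. If all layers are active, then $C=\sum_vc_v$ and $C'=\sum_vc_v'$ are nonzero in $\mathbb Z_{M+1}$. Choose $\pi_0$ with $\pi_0(0)=0$ and $\pi_0(-C)=-C'$. Then $\pi_M(0)=\pi_0(-C)+C'=0$.

The map $(v,y)\mapsto(v,\pi_v(y))$ extends to an automorphism of the graph that fixes source and sink. It carries the edges labelled by groups of $G$ in the first network onto those in the second. It also extends to the bipartite graphs, preserving sides, weights and edge 0. The two problems (4) therefore have the same value. Thus $\mathcal E(G)$ has a common value $\mathcal E^\circ(G)$ for all $G_0\not\subseteq G$.

*The count.* For each $G_0$, fix a model from Proposition 1. Answer a fit $G$ with $w^4\mathcal E^\circ(G)$ if $G_0\not\subseteq G$, and with $\Delta(G)$ otherwise. These answers have accuracy $2^{-p}$.

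Fix the random seed of a search that makes at most $L$ fits, and run it with the answers $w^4\mathcal E^\circ(G)$ throughout. Its fits and its output together contain at most $L+1$ of the partitions $G_0$. For every other $G_0$, the actual run is the same and the output is wrong. Averaging over $G_0$ and the seed gives
$$L+1\ge\frac23\cdot\frac{(kd)!}{k!^d\,d!}\ge p^{(1-1/k)p}2^{-O(p)}.$$
Now use (1). ∎

### Proof of Theorem 3

(i) If NP = RP, we can minimize a rational approximation of (2) over $\mathcal G_k$ in randomized polynomial time. This identifies $G^*$, since the gap $\mu/2$ in the proof of Theorem 1 is inverse polynomial.

For the converse we use the theorem of [15]. It states that NP = RP if a randomized polynomial time algorithm finds, with probability at least $1/2$, the satisfying assignment of every CNF formula that has exactly one.

Given such a formula, add variables fixed by unit clauses until it has $m$ variables and at most $2m$ literal occurrences. Take $d=2m$, $R=m$ and $q=2$. Give each Boolean variable a block of $2k$ predictors. Fix two different splits of this block into $k$-sets, representing its two values. Join source to sink by the following parallel paths:

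- for each $v\in V$, a path labelled by the two candidate sets that contain $v$;
- for each clause, a path with one edge per literal, labelled by a set from the split that makes the literal true.

Disjoint $k$-sets in a block are complementary, so a cutting partition uses one of the two splits in every block. Cutting partitions thus correspond bijectively to satisfying assignments, and the network isolates one of them. Run the identification algorithm on the sampler of Proposition 1. It recovers the assignment with probability at least $2/3-o(1)$.

(ii) Let $d$ be least such that $(k-1)d\lfloor\log_2d\rfloor\ge m$. Put $\ell=(k-1)\lfloor\log_2d\rfloor$ and $R=\lceil\varepsilon d/4\rceil$. By (1),
$$\log_2|\mathcal G_k|=(1+\varepsilon/2+o(1))m.$$
Pad the Boolean variables and divide them into $d$ blocks of $\ell$ bits. Read a block value as $k-1$ integers $y=(y_1,\dots,y_{k-1})$, each smaller than $d$.

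Identify $V$ with $\{0,\dots,k-1\}\times\mathbb Z_d$. Draw independent uniform $r_{i,a}\in\mathbb Z_d$, and encode the value $y$ of block $i\in\mathbb Z_d$ by
$$u(i,y)=\{(0,i)\}\cup\{(a,y_a+r_{i,a}):1\le a<k\}.$$
Independently for each block, draw a list $\mathcal L_i$ of values as follows. Choose $j$ uniformly from $\{1,\dots,\ell+1\}$, then include each value independently with probability $2^{-j}$.

Take the start node of the program as source and its rejecting sink as sink; we may assume they differ. Discard other nodes that are unreachable from the start, and ignore directions. Then make two changes, giving each new path one additional unlabelled edge.

- For each $i$, add a source-to-sink path labelled by all $u(i,y)$, $y\in\mathcal L_i$.
- Replace each arc that reads a variable of block $i$ by a path labelled by those $u(i,y)$, $y\in\mathcal L_i$, that disagree with the arc.

A cutting partition must contain one set $u(i,y)$ for each $i$. These $d$ sets exhaust $V$ and encode an assignment from the lists. Under this assignment, each non-sink node of the program keeps exactly one outgoing arc intact, so it is connected to exactly one of the two sinks. The partition therefore cuts the network if and only if the program accepts.

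Suppose the program is satisfiable. For a nonempty set $S$ of block values, choose $j$ with $2^{j-1}\le|S|<2^j$. Then $|S|2^{-j}(1-2^{-j})^{|S|-1}\ge1/8$, so a list meets $S$ in exactly one value with probability at least $1/(8\ell+8)$. Apply this to the blocks in order, taking $S$ to be the values that extend the earlier choices to an accepted assignment. The lists admit exactly one accepted assignment with probability at least $(8\ell+8)^{-d}$.

The sets encoding that assignment are disjoint with probability $(d!/d^d)^{k-1}\ge e^{-(k-1)d}$. The network thus isolates a partition with probability at least $2^{-O(d\log\log d)}=2^{-o(m)}$.

Choose $q=q(k,b,\varepsilon)$ so that the network has at most $p^q$ edges and $qR\ge2p$, and put $c=42q+1$. Run the assumed algorithm on the sampler, stopping at its time bound, and check whether its output encodes an accepted assignment. It reads at most $p^p$ observations, so the total sampling error is at most $p^p\xi=o(1)$. Repeating the whole experiment $2^{o(m)}$ times decides satisfiability with bounded error, in time $2^{(\vartheta(1+\varepsilon/2)+o(1))m}$. ∎

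### Supporting Lemmas

**Lemma 1.** *Assume (A2), let $0<\tau<1$, and put $\hat\sigma^2=n^{-1}\sum_i\epsilon_i^2$. There are $1/h$, $1/\lambda$ and $n$, polynomial in $p/\tau$, such that with probability at least $0.99$ we have $\hat\sigma^2\le2$ and*
$$\Delta(G)-\tau\le\hat{\mathcal R}_G-\hat\sigma^2\le\mathbb E(f-g)^2+\tau.$$
*This holds simultaneously for all $G\in\mathcal G_k$ and all $G$-additive $g$ whose components are $2p$-Lipschitz and bounded by $2p$.*

*Proof.* Extend each $g_u$ to a function with the same bounds, supported in $[-1,2]^u$, and convolve it with $N(0,h^2I)$. The uniform error is at most $2p\sqrt k\,h$. The convolution is an integral of kernel sections, so its RKHS norm is at most $2p(3/h)^k$. Let $\tilde g$ be the sum of these convolutions. Choose $h$ and then $\lambda$ so that
$$\mathbb E(f-\tilde g)^2+\lambda\|\tilde g\|_G^2\le\mathbb E(f-g)^2+\tau/2.$$

If $\hat\sigma^2\le2$, comparison with zero shows that each ridge minimizer has $\lambda\|\hat g\|_G^2\le2p^2+4$. Hence both $\tilde g$ and $\hat g$ have components whose RKHS norms sum to at most some $B$ polynomial in $p/\tau$.

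For any function $\bar g$ with this property,
$$(Y-\bar g)^2-\epsilon^2=\bar g^2-2Y\bar g+f^2+2\epsilon f$$
has mean $\mathbb E(f-\bar g)^2$. Its sampling error is at most $(B+1)^2$ times the largest sampling error, in norm, among
$$K_u(X_u,\cdot)\otimes K_{u'}(X_{u'},\cdot),\qquad YK_u(X_u,\cdot),\qquad f^2+2\epsilon f,$$
where $|u|,|u'|\le k$. These are $O(p^{2k})$ Hilbert space valued variables with second moments $O(p^4)$. For polynomial $n$, Chebyshev's inequality and a union bound make the error at most $\tau/2$, and give $\hat\sigma^2\le2$, with probability at least $0.99$. Apply this to $\hat g$ for the lower bound and to $\tilde g$ for the upper bound. ∎

**Lemma 2.** *With probability $1-o(1)$ over the shifts, the conditional $Q$-probability of $N>R$ is at most $\xi^3$ given either of the following:*

*(a) any values of at most $k$ coordinates of $X_V$;*

*(b) any values of at most $k-1$ coordinates of $X_V$, together with a given edge firing with a given phase.*

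*Proof.* Let $n_e$ be the number of edges with label $e$. Define $N^+(x)$ as the number of labels with $T_e(x)-\sigma_e\in[0,(n_e+k)w]$ modulo 1, plus the number of firing unlabelled edges.

For fixed $x$, with random shifts and triggers, $N^+$ is a sum of independent indicators. Its mean is at most $(k+1)Jw\le p^{-4q}$. It is therefore at least $R$ with probability at most $p^{-4qR}=\xi^4$. By Markov's inequality, all shifts outside a set of probability $w^{-k}\xi=o(1)$ satisfy
$$\Pr(N^+(X_V)\ge R)\le w^k\xi^3\quad\text{for uniform }X_V.$$

Under either conditioning, all but at most $k$ coordinates of $X_V$ remain independent and uniform. For a labelled edge in (b), the exceptions are the fixed coordinates and one further coordinate of its label. Add independent uniform $[0,w]$ variables to the exceptional coordinates, modulo 1. The resulting vector $X'$ has density at most $w^{-k}$. If the given edge is unlabelled, also redraw its trigger.

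Each sum moves forward by at most $kw$, and at most one edge fires per label. Hence $N>R$ implies $N^+(X')\ge R$, which has probability at most $\xi^3$. ∎

**Lemma 3.** *In the setting of Proposition 1, let $G\in\mathcal G_k$. Problem (4) has a minimizer whose coefficients are $O(J\sqrt R)$. If $G\ne G^*$, then $\mathcal E(G)\ge(1-1/(2p))w^2$.*

*Proof.* Zero coefficients give $\mathcal E(G)\le w^2$. At a minimizer, therefore,
$$|m_{j,r}|\le\omega:=\sqrt{Rw}\quad(j\ne0),\qquad |m_{j,r}|\le L:=1+\sqrt R\quad(\text{all }j).$$

If $\phi_r$ is unconstrained, subtract a constant so that $\phi_r(a_0)=0$. Otherwise it vanishes at $a_0$ or $b_0$. Since edge 0 is unlabelled, $|\phi_r(a_0)|\le L$ in every case. The difference $\phi_r-\phi_1$ changes by at most $2L$ along each edge, so it is $O(JL)$ everywhere.

Delete the edges labelled by groups of $G$. On each remaining component, $\phi_1$ varies by at most $JL$. If some $\phi_r$ is constrained to vanish at a node of the component, all the $\phi_r$ are $O(JL)$ there. Otherwise, subtract a common constant from all of them on that component to achieve this bound, and absorb the change in the free $\theta_j$. The $\theta_j$ are then $O(JL)$ as well.

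Now let $G\ne G^*$. Telescoping $\phi_r-\phi_{r'}$ along a path from $a_0$ to $b_0$ that avoids edge 0 gives $|m_{0,r}-m_{0,r'}|\le2J\omega$. We show that some slot has $|m_{0,r}|\le J\omega$.

- If $B_r\notin G$, then $m_{0,r}=\phi_r(a_0)=m_{j,r}$ for the other, unlabelled, edge $j$ at $a_0$.
- If $A_r\notin G$, the same argument applies at $b_0$.
- If $G$ contains all auxiliary groups, its remaining groups form a partition of $V$ different from $G_0$. Some path from $a_0$ to $b_0$ then avoids edge 0 and has $\theta_j=0$ throughout. Telescope $\phi_r$ along this path.

Thus $|m_{0,r}|\le3J\omega$ for every $r$, and $\mathcal E(G)\ge(1-6J\omega)w^2$. Finally, $J\omega=O(p^{-2})$ by (3). ∎
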